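# An exponential worst-case gap between the Fischer–Burmeister neural network and linearizable Jacobian-free networks for P-matrix complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest descent network built on the generalized Fischer–Burmeister function uses the transposed Jacobian of the problem, whereas projection networks use only function values. We study the cost of omitting the Jacobian. Consider linear complementarity problems with a P-matrix of norm at most 1 and Chen–Xiang error constant at most $\kappa$, both measured in the row-sum and column-sum norms. In every dimension, the Fischer–Burmeister network reduces the error by a factor $\varepsilon$ in time $O(\kappa^2\ln(\kappa/\varepsilon))$. We compare it with deterministic Jacobian-free methods that are linearizable near a solution with dimension-independent gains. Their memory and their coupling are arbitrary. The optimal worst-case number of evaluations for such methods is $\exp(\Theta(\sqrt\kappa))\ln(1/\varepsilon)$. The lower bound also holds for transpose-free Krylov methods and for linearizable Jacobian-free networks in continuous time. Without linearizability, we prove the weaker bound $\Omega(\kappa^2\ln(1/\varepsilon))$ for deterministic Jacobian-free methods, on the larger class defined by the spectral norm.

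**Key words.** Complementarity problem, neural network, generalized Fischer–Burmeister function, P-matrix, lower bound.

## 1 Introduction

Many equilibrium models take the form of a nonlinear complementarity problem (NCP). For a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, it asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0.\tag{1}$$
When $F(x)=Mx+q$, this is the linear complementarity problem (LCP).

One way to solve (1) is to minimize a merit function. For $1<p<\infty$, the generalized Fischer–Burmeister (FB) function $\phi_p(a,b)=\|(a,b)\|_p-a-b$ vanishes exactly when $a,b\ge0$ and $ab=0$. Hence the solutions of (1) are the zeros of
$$\Psi_p(x)=\tfrac12\|\Phi_p(x)\|^2,\qquad \Phi_p(x)=\big(\phi_p(x_i,F_i(x))\big)_{i=1}^n .$$
Extending the case $p=2$ treated by Liao, Qi and Qi [12], Chen, Ko and Pan [3] studied the neural network
$$\dot x=-\rho\nabla\Psi_p(x),\qquad \rho>0.\tag{2}$$
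Its usual competitors are projection networks such as that of [18],
$$\dot x=\rho\big(\max\{0,x-F(x)\}-x\big).\tag{3}$$

A circuit for (2) needs a block that multiplies by the transposed Jacobian. A circuit for (3) does not. Chen, Ko and Pan end their study by asking what advantage (2) has over the simpler models. They answer that its local stability does not require monotonicity, and they give examples on which a projection network diverges. A recent example of Sabău [16] shows that such a network can cycle even when all its linear pieces are stable.

These examples leave the main question open. The failure of one network may be repaired by extra layers, momentum or extrapolation. For strongly monotone problems the Jacobian is indeed unnecessary, since the extragradient method has iteration complexity linear in the condition number [17].

In this paper we show that, for P-matrices, every such repair is exponentially slow in the worst case. Let $\kappa$ bound the error constant of Chen and Xiang [4], normalized as in Definition 2.1. Our results are as follows.

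- The network (2) reduces the error by a factor $\varepsilon$ in time $O(\rho^{-1}\kappa^2\ln(\kappa/\varepsilon))$, independently of $n$. For the LCP and $p\ge2$, its Euler discretization takes $O(\kappa^2\ln(\kappa/\varepsilon))$ steps (Proposition 3.1).
- Every deterministic Jacobian-free method that is *linearizable* (Definition 3.1) needs at least $2^{\sqrt\kappa/20-1}\ln(1/\varepsilon)$ evaluations on some LCP, for $\kappa\ge900$. The same holds for span methods, and there is a corresponding bound in continuous time (Theorem 4.1).
- When $\kappa$ is measured in the row-sum and column-sum norms, a linearizable method attains $\exp(O(\sqrt\kappa))\ln(1/\varepsilon)$ on the LCP from every initial point. So the square root is sharp (Theorem 4.2).
- When $\kappa$ is measured in the spectral norm, every deterministic Jacobian-free method, linearizable or not, needs $\Omega(\kappa^2\ln(1/\varepsilon))$ evaluations on some LCP (Theorem 5.1).

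The closest earlier results concern unstructured linear systems. Nachtigal, Reddy and Trefethen [14] showed that transpose-free Krylov methods can stall on orthogonal matrices. Dereziński, Epperly and Meyer [5] extended this to all randomized transpose-free algorithms. Their hard matrices are not required to be P-matrices, and Theorem 4.2 shows that such dimension-dependent stalling cannot occur in our class. It is classical that P-matrices can have eigenvalues near the negative real axis [11]. What we need is that this happens with polynomial conditioning, and that no bounded coupling between neurons can compensate for it.

Several of our tools are borrowed. Lower bounds from polynomial approximation on a spectrum are standard [1, 6]. P-matrices of the form used in Lemmas 4.1 and 5.1 arise from discounted games [10]. The conformal summation in Lemma 4.5 follows the theory of semi-iterative methods [15]. Section 5 uses the resisting-oracle technique, as in [2, 9].

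Throughout, $\|\cdot\|_r$ denotes the $r$-norm and its operator norm, and $\|\cdot\|=\|\cdot\|_2$. The Jacobian of $F$ is $F'$, and $\mathbf 1$ is the vector of ones. We write $\mathcal D$ for the diagonal matrices with entries in $[0,1]$. For any diagonal $D$ we put $M_D=I-D+DM$.

## 2 Preliminaries

This section fixes the problem classes and collects a few facts. A real matrix is a P-matrix if all its principal minors are positive. The function $\det M_D$ is affine in each entry of $D$, equals 1 at $D=0$, and equals a principal minor at every other vertex of $\mathcal D$. Thus $M$ is a P-matrix exactly when $M_D$ is nonsingular for all $D\in\mathcal D$. In that case the constant of [4] is
$$\kappa_r(M)=\max_{D\in\mathcal D}\|M_D^{-1}\|_r .$$

**Definition 2.1** *Let $\kappa\ge1$. In both classes below the dimension is arbitrary.*

(a) *$\mathcal F(\kappa)$ consists of the $C^1$ mappings $F$ such that, for every $x$, $F'(x)$ is a P-matrix with $\|F'(x)\|\le1$ and $\kappa_2(F'(x))\le\kappa$.*

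(b) *$\mathcal M(\kappa)$ consists of the P-matrices with $\|M\|_r\le1$ and $\kappa_r(M)\le\kappa$ for $r=1$ and $r=\infty$.*

Since $\|X\|^2\le\|X\|_1\|X\|_\infty$, an affine mapping with matrix in $\mathcal M(\kappa)$ belongs to $\mathcal F(\kappa)$. The class $\mathcal M(\kappa)$ contains $I$ and is closed under direct sums and simultaneous permutations of rows and columns.

A 1-Lipschitz $C^1$ mapping that is strongly monotone, or a uniform P-function, with modulus $\mu$ belongs to $\mathcal F(\sqrt2/\mu)$. Indeed, for $J=F'(x)$, $\|d\|=1$ and $D\in\mathcal D$,
$$\mu\le\sum_i\max\{0,d_i(Jd)_i\}\le\sqrt2\,\|J_Dd\|.$$

The next lemma restates properties recorded in [3, Lemmas 2.1, 2.2 and Proposition 3.2]. Let $(\xi_i,\zeta_i)$ be the gradient of the $p$-norm at $(x_i,F_i(x))$, taken to be $(0,0)$ at the origin. Define
$$E(x)=\operatorname{diag}(2-\xi_i-\zeta_i),\qquad D(x)=E(x)^{-1}\operatorname{diag}(1-\zeta_i),\qquad c_p=2-2^{1/p}.$$

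**Lemma 2.1** (a) *$|\phi_p(a,b)-\phi_p(a',b')|\le2|a-a'|+2|b-b'|$.*

(b) *$D(x)\in\mathcal D$, and the diagonal entries of $E(x)$ lie in $[c_p,\,2+2^{1/p}]$. The function $\Psi_p$ is $C^1$, with*
$$\nabla\Psi_p(x)=-\big(F'(x)_{D(x)}\big)^TE(x)\Phi_p(x).$$

(c) *For $p\ge2$, the gradient of $\frac12\phi_p^2$ has a finite Lipschitz constant $\ell_p$.*

We shall use several times the identity
$$(I+XY)^{-1}=I-X(I+YX)^{-1}Y,\tag{4}$$
valid whenever $I+YX$ is nonsingular.

**Lemma 2.2** *Let $M$ be a P-matrix.*

(a) *$\kappa_r(tM)\le\kappa_r(M)/t$ for $0<t\le1$.*

(b) *$\kappa_1(M)\le1+\|M-I\|_1\,\kappa_\infty(M^T)$.*

(c) *The maximum defining $\kappa_r(M)$ is attained at a vertex of $\mathcal D$.*

**Proof.** (a) We have $(tM)_D=GM_{D'}$, where $G=I-D+tD\ge tI$ and $D'=tG^{-1}D\in\mathcal D$.

(b) Apply (4) to $M_D^T=I+(M^T-I)D$.

(c) The adjugate and the positive determinant of $M_D$ are affine in each entry of $D$. Hence $M_D^{-1}$ is a convex combination of its values at the vertices. (For $r=\infty$ see also [7].) □

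## 3 Neural network models

We first give the rate of the network (2). The argument is the familiar gradient inequality of Polyak and Łojasiewicz.

**Proposition 3.1** *Let $F\in\mathcal F(\kappa)$. Then (1) has a unique solution $x^*$, and the following hold.*

(a) *Every trajectory of (2) extends to all $t\ge0$ and satisfies*
$$\|x(t)-x^*\|\le\frac{4\kappa}{c_p}\exp\Big(-\frac{c_p^2\rho t}{\kappa^2}\Big)\|x(0)-x^*\|.$$

(b) *If $F$ is affine and $p\ge2$, the iteration $x^{k+1}=x^k-\nabla\Psi_p(x^k)/(2\ell_p)$ satisfies*
$$\|x^k-x^*\|\le\frac{4\kappa}{c_p}\exp\Big(-\frac{c_p^2k}{4\ell_p\kappa^2}\Big)\|x^0-x^*\|.$$

**Proof.** A mapping whose Jacobians are all P-matrices is a P-function [8, 13], so there is at most one solution. Put $\mu=c_p/\kappa$. Lemma 2.1(b) gives $\|\nabla\Psi_p\|\ge\mu\|\Phi_p\|$. As long as $\Phi_p\ne0$, a trajectory therefore satisfies
$$\frac d{dt}\|\Phi_p\|=-\rho\frac{\|\nabla\Psi_p\|^2}{\|\Phi_p\|}\le-\mu\|\dot x\|\le-\rho\mu^2\|\Phi_p\|,$$
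and it is constant once $\Phi_p=0$. Thus it has length at most $\|\Phi_p(x(0))\|/\mu$, exists for all time, and converges to a solution. Together with Lemma 2.1(a), this yields
$$\mu\|x-x^*\|\le\|\Phi_p(x)\|\le4\|x-x^*\|\qquad\text{for all }x.\tag{5}$$
Part (a) follows.

In (b), $\nabla\Psi_p$ is $2\ell_p$-Lipschitz. Each step decreases $\Psi_p$ by at least $\|\nabla\Psi_p\|^2/(4\ell_p)\ge\mu^2\Psi_p/(2\ell_p)$. Now apply (5). □

Next we describe the competing models. For a lower bound it suffices to consider the initial point $\mathbf 1$. All models may depend on $\kappa$.

**Definition 3.1** *A Jacobian-free method is a family of mappings $G_{n,k}$ that generates, in dimension $n$,*
$$x^0=\mathbf 1,\qquad x^k=G_{n,k}\big(F(x^0),\dots,F(x^{k-1})\big).$$

(a) *It is linearizable if for each $k$ there is an integer $s$ with the following property. For every $n$ there are $n\times n$ matrices $H_1,\dots,H_s$ of norm at most 1 such that*
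$$G_{n,k}(f)=\mathbf 1+\sum_{l<k}\sum_{i\le s}c_{li}(f)H_if^l+o(\|f\|)\quad\text{as }f=(f^0,\dots,f^{k-1})\to0.\tag{6}$$
*The scalars $c_{li}(f)\in[-s,s]$ may depend on $n$ and $f$ in any way.*

(b) *It is a span method if always $x^k\in\mathbf 1+\operatorname{span}\{F(x^0),\dots,F(x^{k-1})\}$.*

**Definition 3.2** *A linearizable Jacobian-free network is a family of systems*
$$\dot z=\rho\,g_n\big(z,F(h_n(z))\big),\qquad x=h_n(z),\qquad z(0)=z_n,$$
*with a state $z$ of any finite dimension, such that $h_n(z_n)=\mathbf 1$ and $g_n(z_n,0)=0$. The mappings $g_n$ and $h_n$ are $C^1$ near these points. At these points, the two partial Jacobians of $g_n$ and the Jacobian of $h_n$ have norm at most 1.*

**Remark 3.1** (a) A method is linearizable whenever $G_{n,k}(0)=\mathbf 1$ and the derivatives $G_{n,k}'(0)$ exist and are bounded in $n$. The first condition says that the method rests when it starts at a solution. The bound may grow arbitrarily fast with $k$ and $\kappa$.

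(b) Definition 3.1(a) includes projection, extragradient, inertial and derivative-free FB descent methods. It allows line searches and restarts with bounded steps, as well as unequal gains and bounded preconditioners fixed in advance. Definition 3.1(b) includes GMRES and Anderson acceleration applied to $F(x)=0$.

(c) Definition 3.2 includes (3). Its normalization only fixes the unit of time, since any bound independent of $n$ can be absorbed by rescaling $z$ and $\rho$. The unit agrees with that of (2), whose linearization at a positive solution has norm at most $\rho$.

(d) Coordinate probing of fixed amplitude, and componentwise activations that are not differentiable at zero residual, are in general not linearizable.

## 4 Convergence rate of Jacobian-free networks

In this section we prove the exponential lower bound and then show that its exponent is sharp. For $\kappa\ge900$, let $\nu\ge3$ be the largest odd integer with $100\nu^2\le\kappa$, and put
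$$T=2^{\nu/2}>2^{\sqrt\kappa/20-1}.$$

The first lemma shows that the spectra of matrices in $\mathcal M(\kappa)$ almost encircle the origin.

**Lemma 4.1** *Let $\frac16\le|\lambda|\le\frac13$ and $|\arg\lambda|\le\pi-\pi/\nu$. There are a matrix $M\in\mathcal M(\kappa)$ of order $4\nu$ and a real unit vector $b$ such that $\|P(M)b\|=|P(\lambda)|$ for every real polynomial $P$.*

**Proof.** If $\lambda>0$, take $M=\lambda I$. Otherwise we may assume $\arg\lambda>0$, by conjugation. Let $S$ be the cyclic shift $(Sv)_j=v_{j+1}$ of order $4\nu$, and put $\omega=\pi/(2\nu)$. For $\eta\ge\eta_0:=1-\cos\omega$, define
$$A=(1+\eta)I-S,\qquad C=A^TA^{-1}.$$
Note that $\eta_0\ge1/(2\nu^2)$. We have
$$C=-\frac1{1+\eta}S^T+\frac{\eta(2+\eta)}{1+\eta}A^{-1}.$$
Since $\|A^{-1}\|_r\le1/\eta$, it follows that $\|C\|_r\le3$ for $r=1,\infty$.

For $D\in\mathcal D$,
$$C_D=\big((1+\eta)I-[(I-D)S+DS^T]\big)A^{-1}.$$
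The matrix in square brackets is row stochastic. Hence $C$ is a P-matrix, and $\kappa_\infty(C)\le\|A\|_\infty/\eta=1+2/\eta$. The same bound holds for $C^T=AA^{-T}$, by interchanging $S$ and $S^T$. Lemma 2.2(b) now gives
$$\kappa_1(C),\ \kappa_\infty(C)\le5+8/\eta\le5+16\nu^2 .$$

The vector $w=(e^{\mathrm ij\omega})_j$ satisfies $Cw=e^{\mathrm i\theta(\eta)}w$, where
$$\theta(\eta)=\pi-2\arctan\frac{1+\eta-\cos\omega}{\sin\omega}.$$
Here $\theta(\eta_0)=\pi-2\arctan(2\tan\frac\omega2)\ge\pi-2\omega=\pi-\pi/\nu$, while $\theta(\eta)\to0$ as $\eta\to\infty$. Choose $\eta\ge\eta_0$ with $\theta(\eta)=\arg\lambda$, and set $M=|\lambda|C$. Since $6(5+16\nu^2)\le100\nu^2$, Lemma 2.2(a) gives $M\in\mathcal M(\kappa)$.

Finally, $P(M)\operatorname{Re}w=\operatorname{Re}(P(\lambda)w)$ has norm $\sqrt{2\nu}\,|P(\lambda)|$. Take $b=\operatorname{Re}w/\sqrt{2\nu}$. □

**Lemma 4.2** *For each $k\ge1$ there are $M_0\in\mathcal M(\kappa)$ and a unit vector $b_0$ such that*
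$$\|P(M_0)b_0\|\ge e^{-k/T}$$
*for every real polynomial $P$ of degree at most $k$ with $P(0)=1$.*

**Proof.** Put $m=\lfloor k/\nu\rfloor$ and $a=2^{-\nu}$. Let $s_0,\dots,s_m$ be the extreme points of the Chebyshev polynomial of degree $m$ for the interval $[a,1]$, with $s_0=1$ if $m=0$. Let $L_0,\dots,L_m$ be the Lagrange basis for these points. The numbers $L_l(0)$ alternate in sign. Therefore $\Lambda=\sum_l|L_l(0)|$ is the modulus of that Chebyshev polynomial at 0, and
$$\Lambda\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^m\le e^{3m\sqrt a}\le e^{k/T}.$$

For $0\le l\le m$ and $|j|\le(\nu-1)/2$, define
$$\lambda_{lj}=\tfrac13s_l^{1/\nu}e^{2\pi\mathrm ij/\nu},\qquad w_{lj}=\frac{|L_l(0)|}{\nu\Lambda}.$$
The weights $w_{lj}$ sum to 1, and Lemma 4.1 applies to each $\lambda_{lj}$. Let $M_0$ be the direct sum of the resulting matrices. Let $b_0$ consist of the resulting unit vectors, multiplied by $\sqrt{w_{lj}}$.

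Averaging $P(\lambda_{lj})$ over $j$ removes all powers not divisible by $\nu$. The average is thus $\tilde P(s_l)$, for a polynomial $\tilde P$ of degree at most $m$ with $\tilde P(0)=1$. By interpolation and the Cauchy–Schwarz inequality,
$$1=\sum_lL_l(0)\tilde P(s_l)\le\Lambda\sum_{l,j}w_{lj}|P(\lambda_{lj})|\le\Lambda\|P(M_0)b_0\|.\qquad\square$$

A network with coupled or unequal neurons does not produce polynomials in $M$. We deal with this by placing $M_0$ on coordinates that the network treats almost identically and almost independently.

**Lemma 4.3** *Fix $k,s,c\ge1$ and $\varepsilon<e^{-k/T}$. For each $n$, let $\mathcal H_n$ be a set of at most $s$ real $n\times n$ matrices of norm at most 1. Then there are $n$, a matrix $M\in\mathcal M(\kappa)$ of order $n$, and a unit vector $b$ such that*
$$\|b+QMb\|>\varepsilon$$
*for every linear combination $Q$, with coefficients in $[-c,c]$, of the words*
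$$H_0MH_1M\cdots MH_j,\qquad 0\le j<k,\quad H_i\in\mathcal H_n .$$

**Proof.** Take $M_0,b_0$ from Lemma 4.2, and let $n_0$ be their order. Let $\mathcal W_n$ be the set of products of at most $k$ members of $\mathcal H_n$. Its size is at most $s'=ks^k$. Fix $\delta>0$.

Assign to each index $i$ the vector $(W_{ii})_{W\in\mathcal W_n}$, whose entries lie in $[-1,1]$. By the pigeonhole principle, there is a set of at least $n\lceil2/\delta\rceil^{-s'}$ indices on which these vectors agree to within $\delta$ in every entry.

Call distinct indices $i,j$ adjacent if $|W_{ij}|>\delta$ or $|W_{ji}|>\delta$ for some $W\in\mathcal W_n$. The rows and columns of each $W$ have norm at most 1, so every index has at most $2s'/\delta^2$ neighbors. For large $n$, we can therefore choose $n_0$ pairwise nonadjacent indices from the set above. Let $Z$ consist of the corresponding columns of $I$. Then
$$\|Z^TWZ-c_WI\|\le n_0\delta\qquad(W\in\mathcal W_n)\tag{7}$$
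for some scalars $c_W\in[-1,1]$.

Put $M=I+Z(M_0-I)Z^T$ and $b=Zb_0$. Then $M\in\mathcal M(\kappa)$ and
$$Z^T(b+QMb)=b_0+(Z^TQZ)M_0b_0 .$$
Substitute the formula for $M$ into each word. This writes $Z^TQZ$ as a linear combination of the products
$$(Z^TW_0Z)(M_0-I)(Z^TW_1Z)\cdots(M_0-I)(Z^TW_jZ),\qquad j<k,\quad W_i\in\mathcal W_n .$$
The number of terms and their coefficients are bounded in terms of $k,s,c$. By (7),
$$Z^T(b+QMb)=P(M_0)b_0+O(\delta),$$
where $P$ is real, has degree at most $k$, and satisfies $P(0)=1$. The error term is uniform in $n$ and $Q$. For small $\delta$, Lemma 4.2 gives the result. □

We can now prove the main theorem.

**Theorem 4.1** *Let $\kappa\ge900$.*

(a) *Consider a Jacobian-free method that is linearizable or is a span method. Let $0<\varepsilon<1$ and $1\le k<T\ln(1/\varepsilon)$. Then there is an LCP with matrix in $\mathcal M(\kappa)$ and solution $x^*>0$ such that*
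$$\|x^j-x^*\|>\varepsilon\|x^0-x^*\|\qquad\text{for all }j\le k.$$

(b) *Consider a linearizable Jacobian-free network and a time $t\ge0$. Then there is an LCP with matrix in $\mathcal M(\kappa)$ and solution $x^*>0$ such that*
$$\|x(t)-x^*\|>\tfrac15e^{-12\rho t/T}\|x(0)-x^*\|.$$

**Proof.** Given $M\in\mathcal M(\kappa)$, a unit vector $b$ and $0<\tau<1$, we use the problem
$$F(x)=M(x-x^*),\qquad x^*=\mathbf 1-\tau b .$$
Its solution is $x^*$, and the initial error is $\tau b$.

(a) For a span method, take $M=M_0$ and $b=b_0$. By induction, $x^j-x^*=\tau P_j(M)b$ with $\deg P_j\le j$ and $P_j(0)=1$. Lemma 4.2 applies.

For a linearizable method, let $\mathcal H_n$ collect the matrices in (6) for the first $k$ steps. Fix $n$, $M$ and $b$, and let $\tau\to0$. Induction on $j$ gives
$$x^j-x^*=\tau(b+Q_jMb)+o(\tau),$$
where
$$Q_0=0,\qquad Q_j=\sum_{l<j}\sum_ic_{li}H_i(I+MQ_l),$$
and $c_{li}$, $H_i$ are those of step $j$. Each $Q_j$ with $j\le k$ is a combination of the words in Lemma 4.3. Its coefficients may depend on $\tau$, but they have a bound independent of $n,M,b,\tau$. Apply Lemma 4.3 with a number $\varepsilon'\in(\varepsilon,e^{-k/T})$, and then take $\tau$ small.

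(b) Let $A,B$ be the partial Jacobians of $g_n$, and $C$ the Jacobian of $h_n$, as in Definition 3.2. For $\tau=0$ the trajectory is constant. By differentiable dependence on parameters, it exists on $[0,t]$ for small $\tau$, and $x(t)-x^*=\tau d+o(\tau)$. Here $d=b+Cy(t)$, where
$$\dot y=\rho(A+BMC)y+\rho BMb,\qquad y(0)=0 .$$
Thus
$$d=b+\sum_{j\ge1}\frac{(\rho t)^j}{j!}\,C(A+BMC)^{j-1}B\,Mb .$$
Let $k=\lceil12\rho t\rceil+2$. The terms with $j>k$ have total norm at most
$$\sum_{j>k}\frac{(2\rho t)^j}{j!}\le e^{-k+2e\rho t}\le e^{-1-k/2}\le e^{-1}e^{-k/T}.$$
The terms with $j\le k$ sum to $QMb$, where $Q$ is as in Lemma 4.3 with $\mathcal H_n=\{CA^iB:0\le i<k\}$. We can therefore choose $n,M,b$ so that
$$\|d\|>(0.99-e^{-1})e^{-k/T}\ge0.62\,e^{-3/T}e^{-12\rho t/T}>\tfrac15e^{-12\rho t/T}.$$
The last step uses $T\ge2^{3/2}$. Take $\tau$ small. □

**Remark 4.1** (a) Suppose a network in Definition 3.2 satisfies $\|x(t)-x^*\|\le ce^{-\omega t}\|x(0)-x^*\|$ for all LCPs with matrix in $\mathcal M(\kappa)$. Then $\omega\le24\rho\,2^{-\sqrt\kappa/20}$, however large $c$ is. The network (2) has $\omega=c_p^2\rho/\kappa^2$.

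(b) The classical methods with fixed parameters have $H_i=I$ and constant $c_{li}$ in (6). For them the gap appears in small dimension. In dimension $n=4\nu$, the error at step $k$ is $\tau P(M)b+o(\tau)$ for a single polynomial $P$. By the proof of Lemma 4.2, one block satisfies $|P(\lambda_{lj})|\ge e^{-k/T}$. Hence, for $\kappa=25n^2/4$, these methods cannot guarantee accuracy $\varepsilon$ at any step before $2^{n/8}\ln(1/\varepsilon)$. The discretization of (2) needs $O(n^4\ln(n/\varepsilon))$ steps.

We turn to the upper bound. The main point is that the P-property can be written as an inequality between 1-norms, and such an inequality extends to complex vectors.

**Lemma 4.4** *Let $M\in\mathcal M(\kappa)$. Let $D$ be a complex diagonal matrix with entries in the filled ellipse*
$$\Omega=\{d\in\mathbb C:\ |d|+|1-d|\le1+1/(6\kappa)\}.$$
*Then $M_D$ is nonsingular and $\|M_D^{-1}\|\le6\kappa$.*

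**Proof.** Let $K$ be a P-matrix with $\|K\|_1\le1$ and $\kappa_1(K)\le\beta\le3\kappa$. For real numbers $a,b$,
$$\min_{0\le t\le1}|(1-t)a+tb|=\tfrac12\big(|a|+|b|-|a-b|\big).$$
Choosing the minimizing $t$ in each coordinate, we obtain for real $x$
$$\frac2\beta\|x\|_1\le\|x\|_1+\|Kx\|_1-\|x-Kx\|_1 .\tag{8}$$
For complex $x$, apply (8) to $\operatorname{Re}(e^{\mathrm i\alpha}x)$ and integrate over $\alpha$. Since $\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\alpha}z)|\,d\alpha=4|z|$, inequality (8) holds for complex $x$ as well.

Put $r=K_Dx$ and $y=x-Kx$. Then $x=r+Dy$ and $Kx=r-(I-D)y$. The right side of (8) is therefore at most
$$2\|r\|_1+\frac{\|y\|_1}{6\kappa}\le2\|r\|_1+\frac{\|x\|_1}\beta .$$
Hence $\|K_D^{-1}\|_1\le2\beta$.

With $K=M$ this gives $\|M_D^{-1}\|_1\le2\kappa$. By Lemma 2.2(b), we may also take $K=M^T$ and $\beta=3\kappa$. Since $|d|\le13/12$ on $\Omega$, identity (4) yields
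$$\|M_D^{-1}\|_\infty=\|(I+(M^T-I)D)^{-1}\|_1\le1+2\cdot6\kappa\cdot\tfrac{13}{12}\le14\kappa .$$
Thus $\|M_D^{-1}\|\le\sqrt{28}\,\kappa\le6\kappa$. □

**Lemma 4.5** *Let $m=\lceil e^{\pi^2\sqrt\kappa}(\pi^2\sqrt\kappa+\ln(144\kappa))\rceil$. There is a real polynomial $R$ of degree less than $m$, depending only on $\kappa$, such that*
$$\|R(D(M-I))-M_D^{-1}\|\le\tfrac1{24}\qquad\text{for all }M\in\mathcal M(\kappa),\ D\in\mathcal D .$$

**Proof.** The function
$$s(z)=\sin^2\Big(\frac{\operatorname{artanh}\sqrt z}{\pi\sqrt\kappa}\Big)$$
is even in $\sqrt z$. So it is analytic in the unit disc, with real Taylor coefficients and $s(0)=0$. Using $|\operatorname{Im}\operatorname{artanh}\sqrt z|<\pi/4$ and $|\sin w|^2+|\cos w|^2=\cosh(2\operatorname{Im}w)$, we get
$$|s(z)|+|1-s(z)|\le\cosh\frac1{2\sqrt\kappa}\le1+\frac1{6\kappa}.$$
The set $\Omega$ is convex and contains 0, so the entries of $s(z)D$ lie in $\Omega$.

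Put $N=D(M-I)$. By Lemma 4.4, the function
$$(I+s(z)N)^{-1}=\sum_{j\ge0}R_j(N)z^j$$
is analytic in the disc and has norm at most $6\kappa$. Each $R_j$ is a real polynomial of degree at most $j$ that depends only on $\kappa$. Cauchy's estimate gives $\|R_j(N)\|\le6\kappa$.

At $z_0=\tanh^2(\pi^2\sqrt\kappa/2)$ we have $s(z_0)=1$ and $1-z_0\ge e^{-\pi^2\sqrt\kappa}$. For $R=\sum_{j<m}z_0^jR_j$, the error is at most $6\kappa z_0^m/(1-z_0)\le1/24$. □

**Algorithm 4.1** (A Jacobian-free method for the LCP)

(S.0) Take $p=2$, $h=1/(16\ell_2\kappa^2)$ and any $x\in\mathbb R^n$.

(S.1) Evaluate $F(x)$. Form $\Phi=\Phi_2(x)$, $E=E(x)$ and $D=D(x)$.

(S.2) Compute $d=R(D(M-I))E^{-1}\Phi$ by Horner's rule, obtaining each product $Mw$ as $F(x+w)-F(x)$.

(S.3) Replace $x$ by $x+hd$ and return to (S.1).

**Theorem 4.2** *Let $M\in\mathcal M(\kappa)$. For every $q$ and every initial point $x^0$, $j$ cycles of Algorithm 4.1 use at most $mj$ evaluations and give*
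$$\|x-x^*\|\le7\kappa\exp\Big(-\frac j{64\ell_2\kappa^2}\Big)\|x^0-x^*\|.$$
*Started at $\mathbf 1$, the algorithm is linearizable. Consequently, for $\kappa\ge900$ and $0<\varepsilon\le\frac12$, the optimal worst-case number of evaluations with which a linearizable method reduces the error by the factor $\varepsilon$, over all LCPs with matrix in $\mathcal M(\kappa)$, is*
$$\exp\big(\Theta(\sqrt\kappa)\big)\ln(1/\varepsilon).$$

**Proof.** We have $\|M_D\|\le2$ and $\|E\|\|E^{-1}\|\le(2+\sqrt2)/(2-\sqrt2)<6$. Lemmas 2.1 and 4.5 give
$$\nabla\Psi_2(x)^Td=-\Phi^TEM_Dd\le-\big(1-\tfrac{12}{24}\big)\|\Phi\|^2=-\Psi_2(x),\qquad\|d\|\le2\kappa\|\Phi\|.$$
Since $\nabla\Psi_2$ is $2\ell_2$-Lipschitz,
$$\Psi_2(x+hd)\le(1-h+8\ell_2\kappa^2h^2)\Psi_2(x)=(1-h/2)\Psi_2(x).$$
The error estimate follows from (5).

Now start at $\mathbf 1$. If all evaluations return zero, then every evaluation point equals $\mathbf 1$. The $i$th coordinate of each evaluation point is a function of the $i$th coordinates of the earlier values. This function does not depend on $i$ or $n$. It is smooth near zero because $\phi_2$ is smooth near $(1,0)$. Hence (6) holds.

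The last assertion follows from the error estimate and Theorem 4.1(a). □

## 5 Methods that are not linearizable

This section gives a weaker bound that makes no assumption on the update rules. It shows that no deterministic Jacobian-free method improves on the quadratic dependence on $\kappa$ in Proposition 3.1(b).

Let $0<\eta\le1$ and $N\ge2$. Define $N\times N$ matrices $A$ and $B$ by
$$(Av)_j=(1+\eta)v_j-v_{j+1}\quad(v_{N+1}=0),$$
$$(Bv)_1=\eta v_1,\qquad(Bv)_j=(1+\eta^2)v_j-v_{j-1}\quad(j\ge2).$$

**Lemma 5.1** *The matrix $K=BA^{-1}$ is a P-matrix with $K_{ij}=0$ for $i>j+1$. Moreover, $\|K\|\le3$ and $\kappa_2(K)\le27/\eta$.*

**Proof.** The zero pattern holds because $A^{-1}$ is upper triangular. Write $(\Delta v)_j=v_j-v_{j+1}$, so that $A=\eta I+\Delta$. From $\eta\|v\|\le\|Av\|$ we get $\|Bv\|\le\eta\|v\|+\|\Delta v\|\le3\|Av\|$.

We have $K_D=GA^{-1}$, where $G=(I-D)A+DB$ is strictly row diagonally dominant. So $K$ is a P-matrix. By Lemma 2.2(c), it remains to show that $Gv=r$ implies $\|Av\|\le27\|r\|/\eta$ when each row of $G$ is a row of $A$ or of $B$.

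Cut the index set wherever a $B$-row is followed by an $A$-row. Each piece is a run of $A$-rows followed by a run of $B$-rows, one of which may be empty. The equations of a piece involve only its own unknowns. Suppose first that $r$, and hence $v$, is supported on one piece, and that $\|r\|=1$.

The last entry of the $A$-run and the first entry of the $B$-run have modulus at most $3/\eta$. If both runs are present, this follows by solving their two equations, whose determinant is $(1+\eta)(1+\eta^2)-1\ge\eta$. Otherwise the entry in question is $v_N=r_N/(1+\eta)$ or $v_1=r_1/\eta$.

The other entries of a run follow from the recursion
$$v_{\rm new}=\frac{v_{\rm old}+r_{\rm new}}{1+\gamma},\qquad\gamma\in\{\eta,\eta^2\}.$$
The sequence $((1+\gamma)^{-i})_{i\ge1}$ has 1-norm at most $\eta^{-2}$ and 2-norm at most $1/(\sqrt2\eta)$. By Young's convolution inequality, each run satisfies $\|v\|_\infty\le4/\eta$ and $\|v\|\le5/\eta^2$. On the whole piece, therefore, $\eta\|v\|\le8/\eta$.

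Each difference $v_j-v_{j+1}$ inside the piece is bounded in modulus by $|r_i|+\eta|v_i|$. Here $i=j$ if row $j$ is an $A$-row, and $i=j+1$ otherwise. These indices are distinct, so the inner differences have norm at most $9/\eta$. The two boundary differences are at most $4/\eta$ each. Hence $\|\Delta v\|\le11/\eta$ and $\|Av\|\le19/\eta$.

For general $r$, sum over the pieces. Each coordinate of $Av$ receives contributions from at most two of them, and $19\sqrt2<27$. □

**Theorem 5.1** *Let $\kappa\ge550$ and $k\ge1$.*

(a) *For every Jacobian-free method there is an affine $F\in\mathcal F(\kappa)$ such that*
$$\|x^j-x^*\|>\exp\big(-(550/\kappa)^2k\big)\|x^0-x^*\|\qquad\text{for all }j\le k.\tag{9}$$

(b) *Suppose a deterministic method starts at $\mathbf 1$ and receives the value and all derivatives of $F$ at each iterate. Then (9) holds for some $C^\infty$ mapping $F\in\mathcal F(\kappa)$.*

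**Proof.** Put $\eta=550/\kappa$, $\bar v_j=(1+\eta^2)^{1-j}$ and $\bar\xi=A\bar v$. Then $K\bar\xi=\eta e_1$, where $e_1$ is the first coordinate vector. For $j<N$, the entry $\bar\xi_j$ is a fixed positive multiple of $\bar v_j$, and $\bar\xi_N=(1+\eta)\bar v_N$. Writing $\xi_{>k}$ for the entries of $\xi$ beyond the $k$th, we get
$$\|\bar\xi_{>k}\|/\|\bar\xi\|\to(1+\eta^2)^{-k}\qquad\text{as }N\to\infty .$$
Fix $N>k$ for which this ratio exceeds $e^{-\eta^2k}$, and put $\tau=1/(2\|\bar\xi\|)$.

Split $n=N(k+1)$ coordinates into $N$ equal blocks. Let $W$ be an $n\times N$ matrix whose $j$th column is a unit vector $u_j$ supported in block $j$. Define
$$F(\mathbf 1+y)=\tfrac15\Big[y+W\big((K-I)\sigma(W^Ty)-\tau\eta e_1\big)\Big],$$
where $\sigma$ acts componentwise. In case (a), $\sigma$ is the identity. In case (b), $\sigma$ is a smooth function that vanishes near 0 and satisfies $0\le\sigma'\le1$ and $|\sigma(t)-t|\le\delta$.

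We check that $F\in\mathcal F(\kappa)$. The matrix $J=5F'$ equals $I+W(K-I)\Sigma W^T$ with $\Sigma\in\mathcal D$, so $\|J\|\le5$. For $D\in\mathcal D$, the matrix $\Sigma W^TDW$ also lies in $\mathcal D$. Apply (4) with $X=DW(K-I)$ and $Y=\Sigma W^T$. This gives $\|J_D^{-1}\|\le1+108/\eta\le109/\eta$. Lemma 2.2(a) yields $\kappa_2(F')\le545/\eta\le\kappa$.

Next we locate the solution. The point $x^*=\mathbf 1+W\xi$ is a zero of $F$ if
$$\xi=\tau\bar\xi+K^{-1}(K-I)(\xi-\sigma(\xi)).$$
In case (a), take $\xi=\tau\bar\xi$. In case (b), Brouwer's theorem gives a solution $\xi=\tau\bar\xi+O(\delta)$. This equation does not involve $W$. For small $\delta$ we have $\|\xi\|<1$ and $\|\xi_{>k}\|>e^{-\eta^2k}\|\xi\|$. In particular $x^*>0$, so $x^*$ solves (1).

It remains to choose $W$. Write $y^l=x^l-\mathbf 1$. We arrange that
$$u_j^Ty^l=0\qquad\text{whenever }l<j\text{ and }l\le k.\tag{10}$$
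Under (10), the zero pattern of $K$ shows that $F(x^l)$ depends only on $u_1,\dots,u_{l+1}$. In case (b) the same is true of $F$ on a neighborhood of $x^l$, and hence of all its derivatives there. We may therefore choose $u_{l+1}$ after $y^l$ has been produced, and choose the remaining columns after step $k$. Each choice is subject to at most $k$ linear conditions in a space of dimension $k+1$, so it is possible.

By (10), for every $l\le k$,
$$\|x^l-x^*\|\ge\|\xi_{>k}\|>e^{-\eta^2k}\|x^0-x^*\|.\qquad\square$$

**Remark 5.1** Part (b) separates $\mathcal F(\kappa)$ from the 1-Lipschitz strongly monotone problems with modulus $1/\kappa$, for which $O(\kappa\ln(1/\varepsilon))$ evaluations suffice [17]. Its instances have no uniform bound on their second derivatives. It therefore does not show that the discretization of (2) is optimal among methods that use the Jacobian.

## 6 Conclusions

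We have measured the advantage that the transposed Jacobian gives to the generalized FB network. On LCPs with matrix in $\mathcal M(\kappa)$, the network converges in time quadratic in $\kappa$, up to a logarithm, in every dimension. The best linearizable Jacobian-free method needs $\exp(\Theta(\sqrt\kappa))$ evaluations for each fixed reduction of the error. Additional layers, memory, line searches and bounded fixed couplings do not remove this gap.

For Jacobian-free methods that are neither linearizable nor of span type, we have proved only a quadratic lower bound, and we have not treated randomized methods. Whether such a method can be polynomial in $\kappa$, independently of the dimension, remains open.

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes, *Proc. AISTATS*, 2020.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).

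[3] J.-S. Chen, C.-H. Ko and S. Pan, A neural network based on the generalized Fischer–Burmeister function for nonlinear complementarity problems, *Inform. Sci.* 180 (2010).

[4] X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.* 106 (2006).

[5] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[6] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Rev.* 40 (1998).

[7] J.-P. Dussault and J. Ch. Gilbert, Exact computation of an error bound for a generalized linear complementarity problem with unique solution, preprint, Optimization Online, 2021.

[8] D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, *Math. Ann.* 159 (1965).

[9] U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

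[10] M. Jurdziński and R. Savani, A simple P-matrix linear complementarity problem for discounted games, *Proc. Computability in Europe*, 2008.

[11] R. B. Kellogg, On complex eigenvalues of M and P matrices, *Numer. Math.* 19 (1972).

[12] L.-Z. Liao, H. Qi and L. Qi, Solving nonlinear complementarity problems with neural networks: a reformulation method approach, *J. Comput. Appl. Math.* 131 (2001).

[13] J. Moré and W. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra Appl.* 6 (1973).

[14] N. M. Nachtigal, S. C. Reddy and L. N. Trefethen, How fast are nonsymmetric matrix iterations?, *SIAM J. Matrix Anal. Appl.* 13 (1992).

[15] W. Niethammer and R. S. Varga, The analysis of k-step iterative methods for linear systems from summability theory, *Numer. Math.* 41 (1983).

[16] Ş. Sabău, A counterexample to a conjecture on the global exponential stability of linear-threshold networks, arXiv:2612.10134, 2026.

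[17] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* 60 (1995).

[18] Y. Xia, H. Leung and J. Wang, A projection neural network and its application to constrained optimization problems, *IEEE Trans. Circuits Syst. I* 49 (2002).
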